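# Contextual Bandits with Local Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits in which different regions of the context space change at different times and at different rates. The adaptive guarantee of Suk and Kpotufe [NeurIPS'23] counts shifts globally, so one volatile region raises the regret bound everywhere. Their work leaves open whether this can be avoided. We show that it can.

Given a hierarchy of context cells, call a cell together with a time interval a *box*. Our algorithm has dynamic regret $\tilde O(\sum_R\sqrt{K|R|})$ simultaneously for every cover of the rounds by boxes $R$ that each have a best arm, where $K$ is the number of arms. For Lipschitz rewards in dimension $d$, suppose that the best arm at $x$ goes through at most $s(x)$ phases. We determine the minimax regret for every function $s$, up to logarithmic factors, and attain it without knowing $s$. The algorithm builds on the request-counting decomposition of Fakcharoenphol and Prompak.

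## 1 Introduction

The users of a service rarely change their preferences all at once. An advertiser may find that one small community follows a new trend every week, while most of its audience stays the same for a year. It should relearn often in the first group and keep what it knows about the second. However, it is told neither where the changes happen nor when.

Suk and Kpotufe [18] model changing preferences as follows. There are $K$ arms and $T$ rounds, contexts lie in the $d$-dimensional unit cube, and the mean rewards at each time are Lipschitz in the context. Their algorithm restarts everywhere when it detects an *experienced significant shift* anywhere. If these shifts cut time into $\tilde S$ phases, its regret is
$$\tilde O\big((K\tilde S)^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}}\big).$$

When the changes are confined to a small region, it can be better to fix a grid and run a non-stationary bandit algorithm [17] in every grid cell. This strategy is in turn suboptimal when the changes are global. The problem left open by [18] is to find a measure of change that captures both cases, and an algorithm that adapts to it.

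We measure change by covering context and time together. We are given $L$ partitions of the context space into *cells*, such as the levels of a dyadic tree. A *box* $R$ is the set of rounds in some time interval whose contexts lie in some cell. Let $\Delta(R,a)$ be the regret of playing arm $a$ throughout $R$, and define
$$\Phi=\min_{\mathcal C}\sum_{R\in\mathcal C}\Big(\sqrt{K|R|}+\min_a\Delta(R,a)\Big),$$
where $\mathcal C$ ranges over the families of boxes that cover all rounds. Our main result is the following.

**Theorem 1.** *There is an efficient algorithm, depending only on $T$, $K$ and the partitions, whose regret is $O(L^3\log^5T)\cdot\Phi$ for every sequence of contexts and reward distributions fixed in advance.*

This bound contains both rates above, up to logarithmic factors. It also gives the minimax regret for every spatial pattern of change. Say that a point $x$ has *at most $s(x)$ phases* if time can be cut into at most $s(x)$ intervals, on each of which one arm is always best at $x$. Different points may change at different times. Define
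$$\rho_s(x)=\min\Big\{1,\ \inf_y\Big[\big(Ks(y)/T\big)^{\frac1{d+2}}+\|x-y\|_\infty\Big]\Big\}.$$

**Theorem 2.** *Fix $d$, and let $s$ be any function from the unit cube to the positive integers. Consider the environments with independent uniform contexts, 1-Lipschitz mean rewards, and at most $s(x)$ phases at every $x$. Every algorithm has regret $\Omega(T\int\rho_s)$ in one of them. The algorithm of Theorem 1, which does not know $s$, has regret $O(\log^8T)\cdot T\int\rho_s$ in all of them.*

In particular, the regret is at most
$$\tilde O\Big(K^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}}\int s(x)^{\frac1{d+2}}\,dx\Big).$$
In place of the integral, the bound of [18] has $\tilde S^{1/(d+2)}$, and the bound for the fixed grid has $\int\sqrt{s}$. For example, let $d=1$ and $K=2$. Let $s\approx T^{2/5}$ on an interval of length $T^{-2/15}$, and let $s=1$ elsewhere. With significant shifts on that interval, the two earlier guarantees are $\tilde O(T^{4/5})$ and $\tilde O(T^{11/15})$. Ours is $\tilde O(T^{2/3})$, the rate of the stationary problem.

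Our starting point is the algorithm of Fakcharoenphol and Prompak [8] for stationary rewards on a line graph. It attaches bandit subroutines to dyadic cells and measures their lifetimes in *requests*. Each subroutine above the leaves lives for $D$ requests, and new ones start only after $D$ requests have paid for them. Hence there are $O(T/D)$ subroutines, whatever the order of the contexts. A boundary between two groups spoils only one subroutine per level, so it never has to be located.

We apply this accounting to the ends of boxes. We do not pay for spoiled requests, but hand them to another copy of the construction with $D$ halved. The main difficulty is that boxes cross. A test on a narrow, long box must survive the restarts of wide, short boxes, and its old evidence must not be held against the new ones.

Section 2 gives the setting. Section 3 presents the algorithm, proves Theorem 1, and gives a lower bound. Section 4 proves Theorem 2 and treats significant shifts and graphs. Earlier work, including the sources of the techniques we borrow, is discussed in Section 5.

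## 2 Preliminaries

### 2.1 Settings

Let $T,K\ge2$. We are given partitions $\mathcal P_1,\dots,\mathcal P_L$ of a context space. They need not be nested.

In round $t$, which we also call *request* $t$, the player sees a context $x_t$, plays an arm $I_t$, and observes only $Y_t(I_t)$. The reward vectors $Y_t\in[0,1]^K$ are independent across rounds and have means $\mu_t$. The contexts and the reward distributions are arbitrary, but are fixed before play. When the pairs $(x_t,Y_t)$ are drawn independently across rounds, we condition on the contexts.

The *gap* of arm $a$ is $\Delta_t(a)=\max_b\mu_t(b)-\mu_t(a)$. For a set $B$ of rounds, let $\Delta(B,a)=\sum_{t\in B}\Delta_t(a)$. By regret we mean the dynamic pseudo-regret
$$\mathbb E\sum_{t=1}^T\Delta_t(I_t).$$

A box is a nonempty set $\{t\in I:x_t\in U\}$, where $I$ is an interval of rounds and $U$ is a cell of some $\mathcal P_k$. The boxes in a cover may overlap.

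### 2.2 The multi-armed bandit problem

As in [8], our subroutine is Tsallis-INF with power $1/2$ and importance-weighted estimators. It does not need to know its horizon.

**Theorem 3 (Zimmert and Seldin [21]).** *In any adversarial $K$-armed bandit problem with losses in $[0,1]$, the pseudo-regret of Tsallis-INF against any fixed arm after $n$ rounds is at most $4\sqrt{Kn}+1$.*

Write $g_n=5\sqrt{Kn}$. If a fresh copy plays on a fixed set $B$ of at most $n$ rounds, then for every arm $a$,
$$\mathbb E\sum_{t\in B}\Delta_t(I_t)\le\Delta(B,a)+g_n.\tag{1}$$
We use no other property of the subroutine.

## 3 An algorithm for local shifts and its analysis

Let $J=\lceil\log_2T\rceil+1$. The *scales* are $1,2,4,\dots,2^{J-1}$. A *type* is a pair $(D,k)$, where $D$ is a scale and $1\le k\le L$. There are $M=LJ$ types.

The algorithm has one *level* for each type $(N,i)$. The levels are ordered by decreasing $N$, with ties broken by $i$. A request visits the levels in this order, and each level either *serves* it or *passes* it on. If all levels pass, we play an arbitrary arm. A level learns only from the requests that it serves.

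We now describe level $(N,i)$. Let $S$ be the set of requests that reach it.

For each type $(D,k)$ and each cell $U\in\mathcal P_k$, list in order the requests of $S$ whose contexts lie in $U$. Cut the list into consecutive *blocks* of $D$ requests, the last of which may be incomplete. Every block except the first of its list is called *paid*. A paid block follows a full block, so
$$\text{there are at most }|S|/D\text{ paid blocks of type }(D,k).\tag{2}$$

The level runs two kinds of subroutines.

- The paid blocks of the level's own type $(N,i)$ are called *chunks*. Each chunk has a fresh copy of Tsallis-INF, called its *resident*, and a *score* $Z$, initially 1.
- When a paid block of any type $(D,k)$ with $D\le N$ begins, the level launches a *probe* on it with probability $p_D=\sqrt{D/N}=g_D/g_N$. A probe has a fresh copy of Tsallis-INF and a *wealth* $W$, initially $1/T$.

Let $\lambda_D=1/(16g_D)$. The level handles request $t$ as follows.

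1. If $t$ is in no chunk, or if its chunk has been *closed*, pass it on.
2. Otherwise toss a fair coin, which makes $t$ a *training* request or a *test* request. On a training request, the resident plays and is updated.
3. On a test request, draw one of the $M$ types and a sign $\sigma\in\{-1,+1\}$, independently and uniformly. Consider the block of that type containing $t$. If it has no running probe, play an arm drawn from the resident's current distribution and update nothing. If it has a running probe, do the following.
   - If $\sigma=+1$, the probe's subroutine plays and is updated. If $\sigma=-1$, play an arm drawn from the resident's distribution and update neither subroutine.
   - Let $Y$ be the observed reward and $D$ the scale of the probe. Update the probe's wealth and the chunk's score to
   $$W'=W(1+\lambda_D\sigma Y),\qquad Z'=Z\cdot\frac{1+W'}{1+W}.$$
   - If $W'\ge1$, the probe stops and *succeeds*. If $W'\le1/(eT)$, it stops and *fails*. If $Z'\ge8$, close the chunk.

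A probe can run across many chunks, and each chunk is charged only for the changes in wealth that occur on its own requests. Each round takes $O(M^2)$ bookkeeping operations and at most one step of Tsallis-INF.

### 3.1 Analysis of pseudo-regret

Fix a cover $\mathcal C$ that attains $\Phi$. For $R\in\mathcal C$, let $a_R$ minimize $\Delta(R,a)$, and put $G_R=\Delta(R,a_R)$.

Give each level its own random bits and two independent copies of every reward vector, one for training and one for tests. Only one copy is observed in each round, so the law of the run is unchanged. The input $S$ of a level is then determined by the randomness of the earlier levels. When we study one level, we condition on that randomness and treat $S$ and its blocks as fixed.

Draw all of the level's randomness in advance, including the coins for requests that it will pass. Let $\mathcal H$ consist of the training coins, the training rewards and the residents' random bits.

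For $t$ in a chunk, let $\delta_t\in[0,1]$ be the expected gap of the distribution that the resident would hold at $t$ if the chunk were never closed. The value $\delta_t$ is determined by $\mathcal H$ and is independent of the training coin at $t$. It describes the actual resident whenever $t$ is served.

For a given probe, let $u_t\ge0$ be the expected gap of its subroutine's current distribution. Given the past and the event that this probe is tested at $t$,
$$\mathbb E[\sigma Y]=(\delta_t-u_t)/2.\tag{3}$$
This remains true if we also condition on $\mathcal H$ and on all launch decisions.

We first show that a chunk with a nearly optimal arm is unlikely to close, whatever the probes have seen elsewhere.

**Lemma 1.** *For every chunk $C$ of level $(N,i)$ and every arm $a$,*
$$\Pr[C\text{ is closed}]\le\frac14+\frac{\Delta(C,a)}{4g_N}.$$

*Proof.* Condition on the training coins and apply (1) to the training requests of $C$. Each coin is fair and independent of the corresponding $\delta_t$, so averaging gives
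$$\mathbb E\sum_{t\in C}\delta_t\le\Delta(C,a)+2g_N.$$

Now condition on $\mathcal H$ and on the launch decisions. For $t\in C$, let
$$m_t=\frac{\delta_t}{2M}\sum_B\lambda_{D(B)},$$
where $B$ ranges over the blocks that contain $t$ and have a launched probe, and $D(B)$ is the scale of $B$. The conditioning fixes these numbers and their sum $m=\sum_{t\in C}m_t$.

A test multiplies the score by $1+\frac{W}{1+W}\lambda_D\sigma Y$. By (3), the multiplier at $t$ has conditional mean at most $1+m_t$. Hence the score at time $t$, multiplied by $\exp(-\sum_{t'\in C,\,t'\le t}m_{t'})$, is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, $C$ is closed with probability at most
$$\min\{1,e^m/8\}\le1/8+m/2.$$

The launch decisions are independent of $\mathcal H$, and $p_D\lambda_D=1/(16g_N)$. Therefore $\mathbb Em\le(\Delta(C,a)+2g_N)/(32g_N)$, and the lemma follows. ∎

Consequently, few requests from a box reach the small scales. Let $F_N(R)$ be the expected number of requests of $R$ that reach the first level of scale $N$. Let $F_{1/2}(R)$ be the expected number that pass all levels.

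**Lemma 2.** *For $R\in\mathcal C$, and for $N$ a scale or $N=1/2$,*
$$F_N(R)\le\min\{|R|,8N\}+G_RN/g_N.$$

*Proof.* Let the cell of $R$ be $U\in\mathcal P_i$, and consider level $(N,i)$ with input $S$. The requests of $R\cap S$ are consecutive in the list of $U$. Among the blocks of type $(N,i)$ that meet $R$, all but the first and the last are full chunks contained in $R$.

The two end blocks pass at most $2N$ requests. Each of the others passes at most $N$ requests, and only if it is closed. There are at most $|R\cap S|/N$ of these, so Lemma 1 gives
$$F_{N/2}(R)\le2N+\frac{F_N(R)}4+\frac{G_RN}{4g_N}.$$

The bound $F_N(R)\le8N+G_RN/g_N$ holds at the largest scale, where $N\ge T$. If it holds at $N$, the recurrence gives $F_{N/2}(R)\le4N+G_RN/(2g_N)$. This implies the bound at $N/2$, because $g_{N/2}\le g_N$. Finally, $F_N(R)\le|R|$. ∎

It remains to bound the regret on the requests that one level serves. Fix level $(N,i)$, and let $c\le|S|/N$ be its number of chunks.

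**Lemma 3.** *At most $6c$ probes succeed.*

*Proof.* If $c=0$, nothing is served. Otherwise, the updates telescope, so the final values satisfy
$$\prod_{\text{chunks}}Z=\prod_{\text{tested probes}}\frac{1+W}{1+1/T}.$$
Every final score is at most 16, and at most $T$ probes are ever tested. If $V$ probes succeed, then $2^V/e\le16^c$, so $V\le6c$. ∎

We next want to show that large regret produces many successes. The set of served requests depends on the probes, so we first fix this set artificially.

A *schedule* is a set $A$ consisting of a prefix of each chunk. There are at most $(N+1)^c$ schedules. The *run on $A$* uses the same randomness as the actual run, but ignores the closing rule and serves exactly $A$. The set $A^*$ of requests actually served is a schedule, and the actual run coincides with the run on $A^*$.

Define
$$w_A(B)=\sum_{t\in A\cap B,\ t\text{ a test request}}\delta_t,\qquad\theta=32M(1+\ln T).$$
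Let $B$ be a paid block of scale $D\le N$. It is *good* if $\min_a\Delta(B,a)\le g_D$, and *bad* otherwise. It is *heavy for $A$* if $w_A(B)\ge\theta g_D$, and *light* otherwise.

**Lemma 4.** *Fix $\mathcal H$ and a schedule $A$. In the run on $A$, a probe launched on a good heavy block succeeds with probability at least $1/2$.*

*Proof.* Let $B$ be the block, let $D$ be its scale, and write $\lambda=\lambda_D$. Consider first the probe with its stopping rule removed.

All sums below run over the test requests of $A\cap B$. Let $\xi_t=\lambda\sigma Y$ if the type of $B$ is drawn at $t$, and let $\xi_t=0$ otherwise. By (3), the conditional mean of $\xi_t$ is $\lambda(\delta_t-u_t)/(2M)$.

The probe's subroutine plays at $t$ with probability $1/(2M)$, independently of $u_t$. Hence $\mathbb E\sum u_t/(2M)$ is the expected total gap of its plays. Condition on the types and signs and apply (1). Since $B$ is good, this expected total is at most $2g_D$. Markov's inequality gives
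$$\Pr\Big[\frac\lambda{2M}\sum u_t\ge\frac12\Big]\le\frac14.$$

We also have $\sum\xi_t^2\le\lambda^2D\le1/256$. By the Kolmogorov–Doob inequality, the martingale obtained by centering the $\xi_t$ reaches absolute value $1/4$ with probability at most $1/16$.

With probability at least $1/2$, neither event occurs. In that case we use $\ln(1+\xi)\ge\xi-\xi^2$, which holds for $|\xi|\le1/2$. The wealth after each request $t$ then satisfies
$$\ln(TW)\ \ge\ \frac\lambda{2M}\sum_{t'\le t}\delta_{t'}-\frac12-\frac14-\frac1{256}\ >\ \frac\lambda{2M}\sum_{t'\le t}\delta_{t'}-1.$$
So the wealth always exceeds $1/(eT)$. Since $B$ is heavy, the last expression ends at a value of at least $\ln T$, and the wealth reaches 1. The probe therefore succeeds when its stopping rule is restored. ∎

**Lemma 5.** *Let $\mathcal B$ be the set of good blocks that are heavy for $A^*$. Then*
$$\mathbb E\sum_{B\in\mathcal B}g_{D(B)}\le28MJ\,|S|\,g_N/N.$$

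*Proof.* Fix $\mathcal H$ and a type $(D,k)$ with $D\le N$. For a schedule $A$, let $\nu_A$ be $p_D$ times the number of good blocks of this type that are heavy for $A$. Let $V_A$ be the number of probes of this type that succeed in the run on $A$.

In the run on $A$, the outcome on a block depends only on its launch decision, its subroutine's random bits, and the test randomness of its own requests. Blocks of one type are disjoint. Thus $V_A$ is a sum of independent indicators, and its mean is at least $\nu_A/2$ by Lemma 4. It follows that
$$\mathbb Ee^{-V_A}\le e^{-(1-1/e)\nu_A/2}\le e^{-\nu_A/4}.$$
By Jensen's inequality,
$$\mathbb E\big[\nu_{A^*}/4-V_{A^*}\big]\le\ln\sum_A\mathbb Ee^{\nu_A/4-V_A}\le c\ln(N+1)\le cJ.$$

Sum over the types and apply Lemma 3 to obtain
$$\mathbb E\sum_{B\in\mathcal B}p_{D(B)}\le4(6c+McJ)\le28MJc.$$
Multiplying by $g_N$ and using $c\le|S|/N$ completes the proof. ∎

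**Lemma 6.** *Given $S$, the regret on the requests served by level $(N,i)$ is*
$$O\Big(\theta J\Phi+\theta MJ\,\frac{g_N}N\sum_{R\in\mathcal C}|R\cap S|\Big).$$

*Proof.* A served request has expected gap $\delta_t$, unless a probe's subroutine plays, in which case it has expected gap $u_t$. The regret is therefore
$$\mathbb E\sum_{t\in A^*}\delta_t\;+\;\sum_B\mathbb E\sum_{t:\text{ the probe of }B\text{ plays}}(u_t-\delta_t).\tag{4}$$

*The probes.* By (3), the term of $B$ in (4) equals $-\mathbb E\sum\sigma Y$, where the sum is over the tests of its probe. The final wealth of a probe is at least $(1-\lambda_D)/(eT)\ge1/(e^2T)$. Hence on every run,
$$\lambda_D\sum\sigma Y\ge\ln(TW)\ge-2.$$
The term of $B$ is thus at most $2p_D/\lambda_D=32Dg_N/N$. By (2), these terms add up to at most $32M|S|g_N/N$.

*The residents.* Both $\delta_t$ and the event $t\in A^*$ are determined before the training coin at $t$. So the first term of (4) equals $2\,\mathbb Ew_{A^*}(S)$. From now on, heavy and light refer to $A^*$.

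For a box $R\in\mathcal C$, number the list of its cell from 0. The full paid blocks of this list are exactly its dyadic intervals that avoid 0. Call such a block an *inner block* of $R$ if its scale is at most $N$ and it is contained in $R$. Both halves of an inner block of scale at least 2 are inner.

The maximal inner blocks of $R$ cover $R\cap S$, except possibly for entry 0. Since $R\cap S$ is an interval of the list, at most two maximal inner blocks have any given scale $D<N$. At most $|R\cap S|/N$ have scale $N$. Summing a geometric series gives
$$\sum_{B\text{ maximal in }R}g_{D(B)}\le7g_{|R|}+|R\cap S|\,g_N/N.\tag{5}$$

Starting from the maximal inner blocks, split every heavy block in half until only light blocks remain. This terminates because blocks of scale 1 are light. Each remaining block is either maximal or a half of a heavy inner block. Therefore
$$w_{A^*}(S)\le|\mathcal C|+\theta\sum_{R\in\mathcal C}\ \sum_{B\text{ maximal in }R}g_{D(B)}+2\theta\sum_{B\text{ heavy and inner}}g_{D(B)}.$$
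The weights are nonnegative, so a block that is inner for several boxes needs to appear only once in the last sum.

Lemma 5 bounds the contribution of the good blocks to that sum. A bad inner block of $R$ has $g_{D(B)}<\Delta(B,a_R)$, and the inner blocks of $R$ of one scale are disjoint. So the bad blocks contribute at most $J\sum_RG_R\le J\Phi$.

Combining these bounds with (5), $|\mathcal C|\le\Phi$ and $|S|\le\sum_R|R\cap S|$ proves the lemma. ∎

We can now add up the levels.

**Theorem 1 (restated).** *The regret of the algorithm is $O(L^3\log^5T)\cdot\Phi$.*

*Proof.* By Lemma 2, the requests that pass all levels cost at most $\sum_R(4+G_R)=O(\Phi)$.

There are $L$ levels of each scale $N$, and each has $\mathbb E|R\cap S|\le F_N(R)$. Lemma 2 also gives
$$\sum_N\frac{g_N}NF_N(R)\le5\sqrt K\sum_N\min\Big\{\frac{|R|}{\sqrt N},\,8\sqrt N\Big\}+JG_R=O\big(\sqrt{K|R|}\big)+JG_R,$$
since the minimum decreases geometrically on both sides of $N=|R|/8$.

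Summing Lemma 6 over the $M$ levels bounds the regret by
$$O\big(M\theta J\Phi+L\cdot\theta MJ\cdot J\Phi\big).$$
Since $\theta=O(MJ)$ and $M=LJ$, this is $O(L^3J^5\Phi)$. ∎

### 3.2 When the boxes are known

Knowing the boxes in advance improves the worst-case regret by at most the factor $O(L^3\log^5T)$. To show this, we use a weighted form of the standard lower bound argument [2].

**Lemma 7.** *Let the contexts be independent, possibly deterministic. Let $\varphi_{j,t}$ be finitely many functions from contexts to $[0,1/4]$. Suppose that for each $t$ and $x$ at most one $\varphi_{j,t}(x)$ is nonzero, and that for every $j$,*
$$\sum_t\mathbb E\,\varphi_{j,t}(x_t)^2\le K/32.$$
*For every algorithm there are arms $a_j$ such that, with Bernoulli rewards of mean $\frac12+\sum_j\varphi_{j,t}(x_t)\mathbf 1\{a=a_j\}$, the regret is at least $\frac14\sum_{j,t}\mathbb E\,\varphi_{j,t}(x_t)$.*

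*Proof.* Draw the $a_j$ independently and uniformly. Fix $j$ and $t$, and condition on all $a_{j'}$ with $j'\ne j$. Let $P_a$ be the law of the history before round $t$ when $a_j=a$. Let $P_0$ be this law when the functions with index $j$ are replaced by zero.

For $\varphi\le1/4$, the Bernoulli divergence satisfies $\mathrm{kl}(\frac12,\frac12+\varphi)\le4\varphi^2$. The chain rule therefore gives $\sum_a\mathrm{KL}(P_0\|P_a)\le K/8$. By Pinsker's and Jensen's inequalities, the total variation distance between $P_0$ and $P_a$ is at most $1/4$ on average over $a$.

The context $x_t$ is independent of the history. So, for any value of $x_t$, the algorithm plays $a_j$ with probability at most $1/K+1/4\le3/4$. When it does not, it loses $\varphi_{j,t}(x_t)$. Summing over $j$ and $t$ proves the bound on average over the arms, and hence for some choice of them. ∎

**Corollary 1.** *Fix the contexts and a cover by disjoint boxes, each with at least $K$ rounds. For every algorithm, there are rewards that are stationary within each box and force regret at least $\frac1{23}\sum_R\sqrt{K|R|}$.*

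*Proof.* Apply Lemma 7 with $\varphi_{R,t}=\sqrt{K/(32|R|)}$ for $t\in R$, and zero otherwise. ∎

## 4 Lipschitz rewards and graphs

In Sections 4.1 and 4.2 the context space is $[0,1)^d$ with the maximum norm, and constants may depend on $d$. The cells are the half-open dyadic cubes of sides $1,\frac12,\dots,2^{-(J-1)}$. Thus $L=J$, and the factor in Theorem 1 is $O(\log^8T)$. Let $r_Q$ denote the side of a cube $Q$.

### 4.1 The minimax regret for every pattern of change

*Proof of Theorem 2.* Put $h(y)=(Ks(y)/T)^{1/(d+2)}$. We use a Whitney-type decomposition. Let $\mathcal Q$ consist of the maximal dyadic cubes $Q$ such that $r_Q\le h(y)$ for all $y\in Q$. Every cube of side $2^{-(J-1)}\le1/T$ satisfies this condition, so $\mathcal Q$ is a partition into cells.

If $\mathcal Q$ consists of the whole cube, then $\rho_s=1$. Otherwise, the parent of each $Q\in\mathcal Q$ contains a point $y_Q$ with $h(y_Q)<2r_Q$. In both cases, $\rho_s\le4r_Q$ on $Q$.

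On the concentric cube of side $r_Q/2$ we have $\rho_s\ge r_Q/4$. Indeed, points inside $Q$ have $h\ge r_Q$, and points outside $Q$ are at distance at least $r_Q/4$. Hence
$$2^{-d-2}\sum_{Q\in\mathcal Q}r_Q^{d+1}\le\int\rho_s\le4\sum_{Q\in\mathcal Q}r_Q^{d+1}.\tag{6}$$

*Upper bound.* If $\mathcal Q$ consists of the whole cube, the trivial bound $T$ suffices. Otherwise, cover the $n_Q$ rounds with context in $Q$ using one box for each phase of the point $y_Q$.

Every point of $Q$ is within distance $2r_Q$ of $y_Q$. So an arm that is best at $y_Q$ has gap at most $4r_Q$ throughout $Q$. By the Cauchy–Schwarz inequality, these boxes contribute at most
$$\sqrt{Ks(y_Q)\,n_Q}+4r_Qn_Q$$
to $\Phi$.

We have $\mathbb En_Q=Tr_Q^d$ and $Ks(y_Q)<T(2r_Q)^{d+2}$. By Jensen's inequality, the expected contribution is at most $(2^{(d+2)/2}+4)\,Tr_Q^{d+1}$. Theorem 1 and (6) give the upper bound.

*Lower bound.* For each $Q\in\mathcal Q$, cut time into intervals of the integer length $K/r_Q^{d+2}$, the last of which may be shorter. There are $\lceil Tr_Q^{d+2}/K\rceil$ intervals. This is at most $s(x)$ for every $x\in Q$, because $r_Q\le h(x)$ and $s(x)$ is an integer.

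For each pair $j=(Q,I)$ of a cube and one of its intervals, let
$$\varphi_{j,t}(x)=\tfrac14\,\mathrm{dist}(x,\mathbb R^d\setminus Q)\,\mathbf 1\{t\in I\}.$$
This function is at most $r_Q/8$ and vanishes outside $Q$. Therefore $\sum_t\mathbb E\,\varphi_{j,t}(x_t)^2\le K/64$, and Lemma 7 applies.

The resulting mean rewards are 1-Lipschitz, and each $x$ has at most $s(x)$ phases. For $t\in I$, we have $\varphi_{j,t}\ge r_Q/16$ on the concentric cube of side $r_Q/2$. The regret is thus at least $2^{-d-6}\,T\sum_Qr_Q^{d+1}$, and (6) completes the proof. ∎

### 4.2 Local significant shifts

Theorem 2 counts every change of the best arm. We can also count only the changes that are experienced and significant, as in [18].

Let $n_B(I)$ be the number of rounds of $I$ with context in $B$. Call an interval $I$ *calm in $Q$* if every dyadic cube $B\subseteq Q$ has an arm $a$ with
$$\sum_{t\in I,\ x_t\in B}\Delta_t(a)\le\sqrt{Kn_B(I)}+r_Bn_B(I).\tag{7}$$

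**Corollary 2.** *Take any family of pairs $(Q,I)$ whose boxes cover all rounds, where $Q$ is a cell and $I$ is calm in $Q$. The regret is at most*
$$O(\log^8T)\sum_{(Q,I)}\Big(\sqrt{Kn_Q(I)}+(Kr_Q^d)^{\frac1{d+2}}\,n_Q(I)^{\frac{d+1}{d+2}}\Big).$$

*Proof.* Fix a pair with $n=n_Q(I)>0$, and put $r^*=(Kr_Q^d/n)^{1/(d+2)}$. Subdivide $Q$ into cells of side $r$. By (7) and the Cauchy–Schwarz inequality, the resulting boxes contribute at most
$$2\sqrt{Kn(r_Q/r)^d}+rn$$
to $\Phi$.

If $r^*\ge r_Q$, take $r=r_Q$, which gives at most $2\sqrt{Kn}+r^*n$. Otherwise $r^*>\sqrt{K/n}>1/T$, so there is an available side $r\le r_Q$ in $[r^*,2r^*)$. It gives at most $4r^*n$. Now apply Theorem 1. ∎

In [18], a phase that starts at $\tau$ is ended by the first round $t>\tau$ with the following property. Every arm satisfies the reverse of inequality (7) on some subinterval of $[\tau,t]$, in some dyadic cube containing $x_t$. Round $t$ then starts the next phase.

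Each such phase is calm in the whole cube. To see this, fix $B$ and let $t$ be the last round of the phase with $x_t\in B$. If there is no such round, or if $t=\tau$, then (7) is trivial. Otherwise $t$ did not end the phase, so some arm satisfies (7) in $B$ on $[\tau,t]$.

Taking $Q$ to be the whole cube therefore recovers the main bound of [18], with more logarithmic factors and with no assumption on the contexts. The bound for the fixed grid follows directly from Theorem 1, since a phase in the sense of [17] within one grid cell is a box with $\min_a\Delta(R,a)\le\sqrt{K|R|}$. Corollary 2 also allows the phases to differ between regions, and the regions to change over time.

### 4.3 Graph-based contexts

Suppose now that the contexts are the $n\ge2$ vertices of a tree, as in [8], but that the groups change over time. Order the vertices by depth-first search, following [9]. Use the dyadic intervals of this order as cells, so that $L=\lceil\log_2n\rceil+1$.

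**Corollary 3.** *Suppose that the rounds are covered by pieces, each given by a vertex set and a time interval. Let piece $j$ contain $n_j$ rounds, let one arm be best in all of them, and let $b_j$ edges leave its vertex set. Up to a factor polylogarithmic in $n$ and $T$, the regret is at most*
$$\sum_j\sqrt{K(b_j+1)n_j}.$$

*Proof.* The search crosses each edge twice, so the vertex set of piece $j$ is a union of at most $b_j+1$ intervals of the order. It is therefore a disjoint union of $O((b_j+1)\log n)$ cells. Apply the Cauchy–Schwarz inequality and Theorem 1. ∎

For a connected graph, first draw a uniformly random spanning tree, as in [4]. By Jensen's inequality, the same bound holds with $b_j$ replaced by the expected number of tree edges that leave the set.

## 5 Related work

Our results can be compared with adaptive algorithms for non-stationary bandits, and with algorithms that compete against partitions of a context space.

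### 5.1 Comparison to other non-stationary bandit algorithms

The closest work is that of Suk and Kpotufe [18]. Their regret bound is a sum over global phases, with a factor $\log K\log^3T$, for contexts whose density is bounded above and below. Our logarithmic factor is larger. In return, our bound is local and can be smaller by a power of $T$.

Randomly scheduled tests at many scales are due to Auer, Gajane, and Ortner [3] and to Chen, Lee, Luo, and Wei [5]. Wei and Luo [19] turn them into a black-box reduction, and our launch probability $\sqrt{D/N}$ is the one used there. These algorithms discard their tests when they restart. Without contexts, Suk and Kpotufe [17] already obtain a sum of square roots over phases.

Zhang [20] obtains $\tilde O(\sqrt{(S+1)KT})$ switching regret against an oblivious adversary without knowing the number $S$ of switches. That algorithm also separates training rounds from tests against a frozen main learner, and gives each challenger an initial weight of about $1/T$. It has no contexts and adapts one global learning rate. Theorem 1 does not imply that result, because our bound multiplies the comparator's gap by a polylogarithmic factor. We do not know whether the coefficient of the gap can be reduced to 1 for general boxes.

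### 5.2 Comparison to other results on partitions of the contexts

Fakcharoenphol and Prompak [8] prove regret $\tilde O(T^{2/3}K^{1/3}f^{1/3})$ for stationary rewards on a tree with $f$ cut edges. Our count (2) and the treatment of the two end blocks in Lemma 2 are adapted from their argument. Refining a cell according to its number of samples also appears in Slivkins [16].

Herbster, Pasteris, Vitale, and Pontil [10] and Pasteris, Hicks, and Mavroudis [13] give adversarial bandit algorithms for graphs and metric spaces. After tuning to a comparator of complexity $m$, their bounds have the form $\tilde O(\sqrt{KTm})$. Such bounds do not reflect the sizes of the pieces. If $m$ small boxes contain $n\ll T$ rounds in total, and a few large boxes contain the rest, our sum is $O(\sqrt{KT}+\sqrt{Kmn})$.

With full information, Daniely, Gonen, and Shalev-Shwartz [6] and Pasteris et al. [14] obtain bounds for all segmentations of time simultaneously. Herbster and Robinson [11] track changing labelings of a graph. With bandit feedback, small regret on every interval is impossible [6], so Theorem 1 cannot be proved one box at a time.

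### 5.3 Other related works

Our paid blocks are the geometric covering intervals of [6], counted in requests to a cell. Passing requests through levels to preserve independence goes back to Auer [1]. The wealth and the score are instances of testing by betting [15]. The sum over schedules in Lemma 5 is a description-length argument of the kind used in adaptive data analysis [7]. Nguyen, Gaucher, and Vernade [12] study significant shifts when the Lipschitz structure is on the arms.
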